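\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\fin}{\hfill$\square$\medskip}

\begin{document}

\title{Firm subgradients and the convex point of continuity property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract} We prove that a real Banach space has the convex point of continuity property if and only if every proper lower semicontinuous essentially strictly convex function on it has a linear perturbation with a strong minimum. These perturbations then form a dense $G_\delta$ subset of the interior of the domain of the conjugate. For such functions, Stegall's variational principle therefore holds beyond the Radon--Nikodym property. Two examples limit further improvement. Every space without the Radon--Nikodym property carries a strictly convex function whose exceptional set of perturbations is not $\sigma$-porous. Every nonreflexive space carries an essentially strongly convex function which is firmly subdifferentiable at no point.

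\section{Introduction}

Let $H$ be a proper lower semicontinuous (lsc) convex function on a Banach space $X$. Call a subgradient $x^*$ of $H$ at $x$ \emph{firm} if all minimizing sequences of $H-x^*$ converge to $x$ in norm. In their study of strongly adequate functions, Volle and Z\u{a}linescu considered the essentially firmly subdifferentiable functions, all of whose subgradients are firm. They showed that these functions are essentially strongly convex in the sense of \cite{Str}, hence essentially strictly convex in the sense of \cite{BBC}, and that the three classes agree in finite dimensions (\cite[Prop.~6]{VZ}). In infinite dimensions, two hypotheses on $X$ supply firm subgradients. Under the Radon--Nikodym property (RNP) they form a dense $G_\delta$ subset of the interior of $\dom H^*$ (\cite[Prop.~1]{VZ}, a form of Stegall's principle \cite{Ste}). Under reflexivity, every essentially strongly convex function is essentially firmly subdifferentiable (\cite[Prop.~7]{VZ}, see also \cite{Str}). We determine how far each hypothesis can be weakened for the functions in these classes.

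Our main result is that, for essentially strictly convex functions, the RNP can be replaced by the convex point of continuity property (CPCP). It even suffices that the sets $\operatorname{argmin}(H-x^*)$ be empty or finite dimensional (Theorem~\ref{t1}). The CPCP is strictly weaker than the RNP, as the predual of the James tree space shows (\cite{BR}). Nothing weaker will do: without the CPCP there is an essentially strictly convex function with no firm subgradient at all (Theorem~\ref{t2}). The exceptional sets in several variational principles are known to be $\sigma$-porous (\cite{DR}, \cite{Zaj}). For the present principle this strengthening fails in every space without the RNP (Theorem~\ref{t3}).

Reflexivity, on the other hand, cannot be weakened, even to obtain firm subdifferentiability at a single point. On every nonreflexive space we construct an essentially strongly convex function which has a non-firm subgradient wherever it is subdifferentiable (Theorem~\ref{t4} and Corollary~\ref{c1}). Section~6 gives applications to relative projections and to norms. In particular, a nonzero separable space has the CPCP iff the unit ball of each equivalent rotund norm has a strongly exposed point (Corollary~\ref{c3}).

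The closest earlier work known to us is that of Deville, Godefroy, Hare and Zizler \cite{DGHZ}. They proved that, on a separable space $Y$, all continuous convex G\^ateaux differentiable functions are Fr\'echet differentiable on a dense set iff $Y^*$ has the weak$^*$ CPCP. Results of this kind start from G\^ateaux differentiability, which for $H^*$ means uniqueness of minimizers in the bidual $X^{**}$. Strict convexity gives uniqueness in $X$ only, and Theorem~\ref{t4} shows that the two conditions differ in every nonreflexive space. For separable spaces, density of the strongly exposing functionals for \emph{all} equivalent norms characterizes the RNP (see \cite[Th.~3.4]{GMZ}). For a given norm this density is known when, for instance, every point of the sphere is strongly exposed (\cite[Prop.~3.11]{JMR}). Theorem~\ref{t1} may also be compared with Schachermayer's theorem \cite{Sch}, by which the CPCP and the Krein--Milman property together imply the RNP; here the information on extreme points concerns one function only. The theorem of Lin, Lin and Troyanski \cite{LLT} shows at once that a rotund ball in a space with the CPCP has denting points. To reach strong minima one must also control the supporting functionals at such points. This is done in Proposition~\ref{p1}.

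\section{Notation and preliminaries}

All spaces are real Banach spaces. We write $B_X$ for the closed unit ball, $B(x,t)$ for an open ball, $\iota_C$ for the indicator function of a set $C$, and $\Gamma(X)$ for the class of proper lsc convex functions on $X$. For $H\in\Gamma(X)$, with conjugate $H^*$, put
\[
D(H):=\operatorname{int}(\dom H^*),\qquad MH(x^*):=(\partial H)^{-1}(x^*)=\operatorname{argmin}(H-x^*).
\]
The function $H^*$ is continuous on $D(H)$, and $H$ is called \emph{cofinite} if $D(H)=X^*$. For $x^*\in\dom H^*$ and $\eta>0$ let
\[
L_H(x^*,\eta):=\{u\in X\mid H(u)-\la u,x^*\ra+H^*(x^*)\le\eta\},\qquad
\omega_H(x^*):=\inf_{\eta>0}\diam L_H(x^*,\eta).
\]
By completeness, $\omega_H(x^*)=0$ iff $H-x^*$ attains a \emph{strong minimum}, that is, all its minimizing sequences converge in norm to one point $x$. In that case $x^*$ is a \emph{firm subgradient} of $H$ at $x$. Equivalently (see \cite[Lemmas 1 and 2]{VZ}),
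\[
H(u)\ge H(x)+\la u-x,x^*\ra+\psi(\|u-x\|)\quad\forall u\in X
\]
for some lsc convex $\psi:\mathbb R_+\to[0,\infty]$ vanishing exactly at $0$.

A function $H\in\Gamma(X)$ is \emph{essentially strictly convex} if it is strictly convex on the convex subsets of $\dom\partial H$ and $MH$ is locally bounded at each point of $\dom MH$. It is \emph{essentially strongly convex} if, in addition, it has a firm subgradient at each point of $\dom\partial H$. It is \emph{firmly subdifferentiable} at $x\in\dom\partial H$ if all elements of $\partial H(x)$ are firm, and \emph{essentially firmly subdifferentiable} if this holds at each such $x$.

\begin{lemma}\label{l1}
Let $H\in\Gamma(X)$.

\emph{(a)} If $x^*\in D(H)$, then $H-x^*\ge r\|\cdot\|-M$ for some $r,M>0$. The function $\omega_H$ is upper semicontinuous on $D(H)$.

\emph{(b)} If $H$ is essentially strictly convex, then $\emptyset\ne\dom MH\subset D(H)$ and each $MH(x^*)$ has at most one point.

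\emph{(c)} If $H$ is strictly convex and cofinite, then it is essentially strictly convex.
\end{lemma}

Proof. (a) Choose $r,M>0$ with $H^*\le M$ on $x^*+2rB_{X^*}$. Then $H-y^*\ge r\|\cdot\|-M$ whenever $\|y^*-x^*\|\le r$. Hence the sets $L_H(y^*,1)$ are uniformly bounded for $y^*$ near $x^*$. Given $\eta\in(0,1]$, this and the continuity of $H^*$ yield $L_H(y^*,\eta/2)\subset L_H(x^*,\eta)$ for $y^*$ near $x^*$. Upper semicontinuity follows. Since $MH(y^*)\subset L_H(y^*,1)$, we also get (c).

(b) The function $H$ is affine on the convex set $MH(x^*)\subset\dom\partial H$, so this set has at most one point. By the Br\o ndsted--Rockafellar theorem, $\dom MH\neq\emptyset$. Let $x\in MH(x^*)$, and let $MH$ be bounded on $x^*+\delta B_{X^*}$. By the same theorem, each point of $L_H(x^*,1)$ is within $1/\delta$ of $MH(x^*+\delta B_{X^*})$. So $L_H(x^*,1)\subset B(x,R)$ for some $R$. Convexity gives $H-x^*+H^*(x^*)\ge R^{-1}\|\cdot-x\|-1$, whence $x^*\in D(H)$. \fin

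Let $C$ be a nonempty closed bounded convex set. A point $x\in C$ is a \emph{point of continuity} of $C$ if every net in $C$ converging weakly to $x$ converges in norm. The space $X$ has the \emph{CPCP} if every such $C\subset X$ has a point of continuity. Reflexivity implies the RNP, which implies the CPCP. The point $x$ is a \emph{denting point} of $C$ if $x\notin\overline{\operatorname{conv}}\,(C\setminus B(x,\varepsilon))$ for every $\varepsilon>0$.

\begin{lemma}[\cite{LLT}]\label{l2}
An extreme point of a closed bounded convex subset of a Banach space is a denting point as soon as it is a point of continuity.
\end{lemma}

\section{Firm subgradients of essentially strictly convex functions}

\begin{definition}
Let $H\in\Gamma(X)$. A point $x\in\dom H$ is a \emph{Kadec point} of $H$ if every net $(u_\alpha)$ converging weakly to $x$ with $\limsup H(u_\alpha)\le H(x)$ converges in norm.
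\end{definition}

Adding a continuous affine function to $H$ does not change its Kadec points. We begin with a result of Bishop--Phelps type for these points.

\begin{proposition}\label{p1}
Let $X$ have the CPCP, and let $H\in\Gamma(X)$, $x^*\in D(H)$ and $\delta>0$. Then there are a Kadec point $x$ of $H$ and $y^*\in\partial H(x)$ with $\|y^*-x^*\|\le\delta$.
\end{proposition}

Proof. We may assume that $x^*=0$ and, decreasing $\delta$, that $H\ge\delta\|\cdot\|-M$. The infimal convolution
\[
f(p):=\inf_{u\in X}\big(H(u)+\delta\|p-u\|\big)
\]
is finite, convex and $\delta$-Lipschitz, and $f\ge\delta\|\cdot\|-M$. By its definition,
\begin{equation}\label{e1}
f(p+u-v)\le H(u)+\delta\|p-v\|\quad\forall p,u,v\in X.
\end{equation}

Let $p$ be a point of continuity of the closed bounded convex set $C:=\{f\le f(0)+1\}$. Then $p$ is a Kadec point of $f$. Indeed, let $p_\alpha\to p$ weakly with $\limsup f(p_\alpha)\le f(p)$. The numbers $s_\alpha:=\max\{1,f(p_\alpha)-f(0)\}$ tend to $1$, and $p_\alpha/s_\alpha\in C$ by convexity. Thus $p_\alpha/s_\alpha\to p$ in norm, and so $p_\alpha\to p$ in norm.

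We show next that the infimum defining $f(p)$ is attained. A minimizing sequence is bounded, so it has a subnet $(u_\alpha)$ which converges weak$^*$ in $X^{**}$ and along which $\|p-u_\alpha\|$ converges. The net $(p+u_\alpha-u_\beta)$, indexed by pairs, converges weakly to $p$, and by (\ref{e1})
\[
\limsup_{\alpha,\beta}f(p+u_\alpha-u_\beta)\le\lim_\alpha H(u_\alpha)+\delta\lim_\beta\|p-u_\beta\|=f(p).
\]
Hence $\|u_\alpha-u_\beta\|\to0$, and $(u_\alpha)$ converges in norm to some $x\in X$. Since $H$ is lsc,
\begin{equation}\label{e2}
f(p)=H(x)+\delta\|p-x\|.
\end{equation}

Subtracting (\ref{e2}) from (\ref{e1}) with $v=x$, we obtain
\[
f(p+u-x)-f(p)\le H(u)-H(x)\quad\forall u\in X.
\]
As $p$ is a Kadec point of $f$, this inequality shows that $x$ is a Kadec point of $H$. It also shows that $\partial f(p)\subset\partial H(x)$. Finally, $\partial f(p)$ is a nonempty subset of $\delta B_{X^*}$. \fin

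\begin{lemma}\label{l3}
Let $H\in\Gamma(X)$ and $y^*\in D(H)$, and let $x$ be an extreme point of $MH(y^*)$ which is a Kadec point of $H$. Then for every $\varepsilon>0$ there is $z^*\in X^*$ such that $\omega_H(y^*+tz^*)<\varepsilon$ for all small $t>0$.
\end{lemma}

Proof. Replacing $H$ by $H(x+\cdot)-H(x)-y^*$, we may assume that $x=0$, $y^*=0$ and $H\ge0=H(0)$. We have $H\ge r\|\cdot\|-M$ with $r,M>0$, so
\[
K:=\{(u,s)\in X\times\mathbb R\mid H(u)\le s\le1\}
\]
is closed, bounded and convex. By the hypotheses on $x$, the origin is both an extreme point and a point of continuity of $K$. By Lemma~\ref{l2} and the separation theorem, there are $z^*\in X^*$, $\beta\in\mathbb R$ and $\gamma>0$ such that
\begin{equation}\label{e3}
H(u)\le1\ \text{ and }\ \la u,z^*\ra+\beta H(u)>-2\gamma\quad\Longrightarrow\quad\|u\|<\varepsilon/3.
\end{equation}
Let $t\in(0,1]$ satisfy $t\|z^*\|\le r/2$, and let $u\in L_H(tz^*,t\gamma)$. Since $H^*\ge0$,
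\[
0\le H(u)\le t\la u,z^*\ra+t\gamma .
\]
It follows that $\la u,z^*\ra\ge-\gamma$, that $\|u\|\le R:=2(M+\gamma)/r$, and that $H(u)\le t(R\|z^*\|+\gamma)$. For small $t$, every such $u$ therefore satisfies the premise of (\ref{e3}). Hence $\omega_H(tz^*)\le2\varepsilon/3$. \fin

We can now prove the variational principle.

\begin{theorem}\label{t1}
Let $X$ have the CPCP, let $H\in\Gamma(X)$, and let $U\subset D(H)$ be open. Assume that $MH(x^*)$ is empty or finite dimensional for each $x^*\in U$. Then the set of $x^*\in U$ for which $H-x^*$ attains a strong minimum is a dense $G_\delta$ subset of $U$.
\end{theorem}

Proof. By Lemma~\ref{l1}(a) and Baire's theorem, it suffices to show that each nonempty open set $V\subset U$ meets $\{\omega_H<\varepsilon\}$ for every $\varepsilon>0$. Proposition~\ref{p1} gives $y^*\in V$ and a Kadec point $x\in MH(y^*)$. The set $MH(y^*)$ is closed, bounded, convex and finite dimensional. By Minkowski's theorem, $x=\lambda a+(1-\lambda)b$ with $\lambda\in(0,1]$, $b\in MH(y^*)$ and $a$ an extreme point of $MH(y^*)$.

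Let $u_\alpha\to a$ weakly with $\limsup H(u_\alpha)\le H(a)$. Then $\lambda u_\alpha+(1-\lambda)b\to x$ weakly. Since $H$ is affine on $MH(y^*)$,
\[
\limsup H(\lambda u_\alpha+(1-\lambda)b)\le\lambda H(a)+(1-\lambda)H(b)=H(x).
\]
Thus $u_\alpha\to a$ in norm. So $a$ is a Kadec point, and Lemma~\ref{l3} completes the proof. \fin

\begin{remark}
Some condition on $MH$ is needed. If $X$ fails the RNP, it contains a nondentable closed bounded convex set $K$, and $\iota_K$ has no firm subgradient. If $X$ also has the CPCP, Theorem~\ref{t1} shows that the functionals attaining their maximum over $K$ on an infinite dimensional face are dense in $X^*$.
\end{remark}

For the converse we need two lemmas of a known type, whose short proofs we include. The first goes back to Bourgain \cite{Bou}. The second adapts to functions an argument of Bourgain and Stegall (see \cite[Th.~3.5.5]{Bgn}).

\begin{lemma}\label{l4}
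If $X$ fails the CPCP, there are $\varepsilon>0$ and a nonempty separable closed bounded convex set $C\subset X$ whose nonempty relatively weakly open subsets all have diameter at least $\varepsilon$.
\end{lemma}

Proof. Let $C_0\ne\emptyset$ be closed, bounded and convex, with no point of continuity. Consider the nonempty sets $C_0\cap W$ with $W$ convex and weakly open. Suppose that each of them has nonempty relatively weakly open subsets of arbitrarily small diameter. Then we can choose such sets $C_0\cap W_n$ with $\overline{W_{n+1}}\subset W_n$ and $\diam(C_0\cap W_n)\to0$. Their common point is a point of continuity of $C_0$, a contradiction.

So there are $\varepsilon>0$ and a nonempty convex set $C_1\subset C_0$ whose nonempty relatively weakly open subsets have diameter greater than $2\varepsilon$. Each $x\in C_1$ lies in the weak closure of $C_1\setminus B(x,\varepsilon)$. By Kaplansky's theorem, it lies in the weak closure of a countable subset $A_x$ of this set. Take a nonempty countable set $A\subset C_1$ which is stable under rational convex combinations and contains $A_x$ for each $x\in A$. Let $C$ be its norm closure. A nonempty relatively weakly open subset of $C$ contains some $x\in A$, and hence also a point of $A_x$. \fin

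\begin{lemma}\label{l5}
Let $H\in\Gamma(X)$ have separable domain, and suppose that $\omega_H\ge\varepsilon>0$ on an open set $V\subset D(H)$. Then $V\cap\dom MH$ is meagre.
\end{lemma}

Proof. Let $(a_k)$ be dense in $\dom H$ and put $H_k:=H+\iota_{a_k+(\varepsilon/8)B_X}$. The sets $\{x^*\in V\mid H_k^*(x^*)=H^*(x^*)\}$ are closed in $V$ and cover $V\cap\dom MH$. Suppose that the $k$-th one contains a ball $x^*+tB_{X^*}$, and let $0<\eta<t\varepsilon/8$. Since $\diam L_H(x^*,\eta)\ge\varepsilon$, there are $u\in L_H(x^*,\eta)$ and $z^*\in B_{X^*}$ with $\la u-a_k,z^*\ra\ge\varepsilon/4$. Then
\begin{align*}
H^*(x^*+tz^*)&\ge H^*(x^*)-\eta+t\la a_k,z^*\ra+t\varepsilon/4\\
&>H^*(x^*)+t\la a_k,z^*\ra+t\varepsilon/8\ \ge\ H_k^*(x^*+tz^*),
\end{align*}
a contradiction. \fin

\begin{theorem}\label{t2}
For a Banach space $X$ the following are equivalent:

\emph{(i)} $X$ has the CPCP,

\emph{(ii)} the firm subgradients of each essentially strictly convex $H\in\Gamma(X)$ form a dense $G_\delta$ subset of $D(H)$,

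\emph{(iii)} each essentially strictly convex $H\in\Gamma(X)$ has at least one firm subgradient,

\emph{(iv)} for each essentially strictly convex $H\in\Gamma(X)$, the set $\dom MH$ is not meagre in $X^*$.
\end{theorem}

Proof. By Lemma~\ref{l1}(b) and Theorem~\ref{t1}, (i) implies (ii). Since $D(H)\ne\emptyset$, (ii) implies (iii) and (iv).

Assume that (i) fails, and take $C$ and $\varepsilon$ from Lemma~\ref{l4}. Choose $(z_k^*)\subset B_{X^*}$ separating the points of $C$, and set
\begin{equation}\label{e4}
q(u):=\sum_{k\ge1}2^{-k}\la u,z_k^*\ra^2 .
\end{equation}
The function $H:=q+\iota_C\in\Gamma(X)$ is strictly convex and cofinite, hence essentially strictly convex. Since $q$ is weakly continuous on bounded sets, each $L_H(x^*,\eta)$ contains a nonempty relatively weakly open subset of $C$. Thus $\omega_H\ge\varepsilon$ on $X^*$, and (iii) fails. By Lemma~\ref{l5}, so does (iv). \fin

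\section{Size of the exceptional set}

A subset $P$ of a Banach space $Y$ is \emph{porous} if for each $y\in P$ there is $c\in(0,1]$ such that, for arbitrarily small $t>0$, some ball $B(y',ct)$ with $\|y'-y\|\le t$ misses $P$. A countable union of porous sets is \emph{$\sigma$-porous}. This is upper porosity in the terminology of \cite{Zaj}, so a set which is not $\sigma$-porous in this sense is not $\sigma$-lower porous either. The class of $\sigma$-porous sets is stable under taking subsets and under bi-Lipschitz bijections of $Y$.

The proof of the next lemma follows the scheme of Foran's lemma (\cite{For}, see also \cite{Zaj}).

\begin{lemma}\label{l6}
For $k\ge1$ let $\emptyset\ne Z_k\subset Y$ and $\gamma_k\in(0,1]$. Assume that, for every $t>0$, every open ball of radius $t$ contains an open ball of radius $\gamma_kt$ missing $Z_k$. Then there are $r_k\in(0,1]$ such that
\[
F:=\{y\in Y\mid\dist(y,Z_k)\ge r_k\ \ \forall k\ge1\}
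\]
is not $\sigma$-porous.
\end{lemma}

Proof. Put $\rho_k:=\dist(\cdot,Z_k)$ and $\kappa_k:=2k/\gamma_k\ge2$. Define $r_0:=1$ and $2\kappa_k^kr_k:=\gamma_kr_{k-1}$, so that $\kappa_k^kr_k\to0$. A closed ball of radius $r_{k-1}$ contains an open ball of radius $2\kappa_k^kr_k$ missing $Z_k$. Hence it contains a closed ball of radius $r_k$ on which $\rho_k\ge\kappa_k^kr_k$. Intersecting nested balls, we find that
\begin{equation}\label{e5}
\text{each closed ball of radius $r_m$ contains a point $w$ with $\rho_k(w)\ge\kappa_k^kr_k$ for all $k>m$.}
\end{equation}
Let $G$ be the set of $y$ such that $\rho_k(y)\ge\kappa_k^kr_k$ for all large $k$. For an open ball $B$ and integers $0\le j\le m$ set
\[
E(B,j,m):=\{y\in B\cap G\mid\rho_k(y)>\kappa_k^jr_k\ \ \forall k>m\}.
\]
By (\ref{e5}), $E(B(0,2),0,0)$ is nonempty, and its closure lies in $F$.

We claim that, if $E=E(B,j,m)$ is nonempty and $P$ is porous, there is a nonempty set $E'=E(B',j',m')\subset E$ of arbitrarily small diameter whose closure misses $P$. Given a sequence of porous sets, repeated use of the claim and Cantor's theorem produce a point of $F$ outside their union. So it remains to prove the claim.

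If some point of $E$ is not in $\overline P$, take a small ball $B'$ around it and keep $j,m$. Assume now that $E\subset\overline P$. Pick $y_0\in E$ and $m'>m$ with $\rho_k(y_0)\ge\kappa_k^kr_k$ for $k>m'$. Let $B'$ be a small ball around $y_0$ whose closure lies in the open set
\[
O:=\{y\in B\mid\rho_k(y)>\kappa_k^jr_k\text{ for }m<k\le m'\}.
\]
Then $y_0\in E':=E(B',j+1,m')\subset E$.

Fix $y\in\overline{E'}$ and $c\in(0,1]$. For $t>0$ let $l=l(t)$ be the least $k>m'$ with $\kappa_k^{j+1}r_k<4t$. As $l(t)\to\infty$ when $t\to0$, for all small $t$ we have $cl\ge6$ and $B(y,2t)\subset O$. Take such a $t$ and any $y'$ with $\|y'-y\|\le t$. The ball $B(y',ct)\subset B(y,2t)$ contains an open ball missing $Z_l$, of radius
\[
\gamma_lct>\tfrac14\gamma_lc\,\kappa_l^{j+1}r_l=\tfrac12cl\,\kappa_l^jr_l\ge3\kappa_l^jr_l .
\]
Apply (\ref{e5}) to the concentric closed ball of radius $r_l$. We get $w\in B(y',ct)\cap G$ with $\rho_k(w)>\kappa_k^jr_k$ for all $k\ge l$. For $m'<k<l$ we have
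\[
\rho_k(w)>\rho_k(y)-2t\ge\kappa_k^{j+1}r_k-2t\ge\tfrac12\kappa_k^{j+1}r_k\ge\kappa_k^jr_k .
\]
Since also $w\in O$, we conclude that $w\in E\subset\overline P$, so $B(y',ct)$ meets $P$. This holds for every $c$, all small $t$ and all such $y'$. Hence $y\notin P$. \fin

We shall use the following standard consequence of Rieffel's criterion (see \cite[Chapters III and V]{DU}); $\mu$ denotes Lebesgue measure. If $X$ fails the RNP, there are $\varepsilon>0$, a set $\Omega_0\subset[0,1]$ of positive measure and an operator $T:L^1(\Omega_0)\to X$ with $\|T\|\le1$ such that
\begin{equation}\label{e6}
\diam A(E)\ge\varepsilon,\quad\text{where }A(E):=\{T(1_{E'})/\mu(E')\mid E'\subset E,\ \mu(E')>0\},
\end{equation}
for every $E\subset\Omega_0$ of positive measure. Strict convexity will come from a series of absolute values, as in Read's renorming \cite{Read}.

\begin{theorem}\label{t3}
If $X$ fails the RNP, there is a strictly convex $H\in\Gamma(X)$ with bounded domain such that the set of $x^*\in X^*$ for which $H-x^*$ has no strong minimum is not $\sigma$-porous.
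\end{theorem}

Proof. Take $T$ as above. Choose countably many $z^*\in B_{X^*}$ separating the points of the closure of its range, which is separable. For each of them choose a countable dense set of $c\in[-1,1]$ with $\mu\{T^*z^*=c\}=0$, and enumerate the resulting pairs as $(z_k^*,c_k)$. Take $\gamma_k\in(0,\frac12]$ such that the set $\{|T^*z_k^*-c_k|<2\gamma_k\}$ has measure at most $2^{-k-1}\mu(\Omega_0)$. Removing all these sets from $\Omega_0$ leaves a set $\Omega$ of positive measure. For each $k$, it is the union of the two sets
\[
\Omega_k^\pm:=\Omega\cap\{\pm(T^*z_k^*-c_k)\ge2\gamma_k\}.
\]
Put $K:=\overline{\operatorname{conv}}\,A(\Omega)\subset B_X$ and $a_k(u):=\la u,z_k^*\ra-c_k$. For distinct $u,v\in K$ there is $k$ with $a_k(u)a_k(v)<0$. If one of $\Omega_k^\pm$ is null, $a_k$ has constant sign on $K$. We discard these indices and renumber the others, of which there are infinitely many since $K$ is not a singleton.

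Let $g(y^*)$ and $g_k^\pm(y^*)$ be the essential suprema of $T^*y^*$ over $\Omega$ and $\Omega_k^\pm$. These functions are $1$-Lipschitz, and $g=\max\{g_k^+,g_k^-\}$ is the support function of $K$. Set
\[
Z_k:=\{g_k^+=g_k^-\}\ni0,\qquad\theta_k:=\operatorname{sign}(g_k^+-g_k^-).
\]
If $g_k^+(y^*)\ge g_k^-(y^*)$ and $t>0$, then $g_k^+-g_k^-\ge2\gamma_kt$ at the point $y^*+\frac t2z_k^*$. The open ball of radius $\gamma_kt$ around this point thus misses $Z_k$, and it lies in $B(y^*,t)$. In the opposite case the same holds for $y^*-\frac t2z_k^*$. So Lemma~\ref{l6} applies in $Y=X^*$ and gives numbers $r_k$ and a set $F$ which is not $\sigma$-porous. Define
\[
\lambda_k:=2^{-k-1}r_k,\qquad H:=\iota_K+\sum_{k\ge1}\lambda_k|a_k| .
\]
Then $H\in\Gamma(X)$. It is strictly convex, because on each nontrivial segment of $K$ some $a_k$ changes sign.

The function $\varphi_k:=\theta_k\min\{\dist(\cdot,Z_k),r_k\}$ is $1$-Lipschitz, since a segment on which $\theta_k$ is not constant meets $Z_k$. Hence
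\[
\Psi(y^*):=y^*+\sum_{k\ge1}2^{-k-1}\varphi_k(y^*)z_k^*
\]
differs from the identity by a $\frac12$-Lipschitz map, and is a bi-Lipschitz bijection of $X^*$. Therefore $\Psi(F)$ is not $\sigma$-porous. We show that $\omega_H\ge\varepsilon$ on $\Psi(F)$.

Fix $y^*\in F$ and write $\theta_k$ for $\theta_k(y^*)\in\{-1,1\}$, so that $\Psi(y^*)=y^*+\sum\lambda_k\theta_kz_k^*$. On $K$, the function $H-\Psi(y^*)$ differs by a constant from
\[
R(u):=\big(g(y^*)-\la u,y^*\ra\big)+\sum_{k\ge1}\lambda_k\big(|a_k(u)|-\theta_ka_k(u)\big)\ge0 .
\]
Given $n$, choose $\eta\in(0,1/n]$ smaller than $|g_k^+(y^*)-g_k^-(y^*)|$ for all $k\le n$. The set $E:=\Omega\cap\{T^*y^*>g(y^*)-\eta\}$ has positive measure, and $\theta_k(T^*z_k^*-c_k)>0$ almost everywhere on $E$ for $k\le n$. For $u\in A(E)$ we thus have $\theta_ka_k(u)>0$ when $k\le n$, and so
\[
R(u)\le\frac1n+4\sum_{k>n}\lambda_k .
\]
The right side tends to $0$. Consequently each set $L_H(\Psi(y^*),\eta')$ with $\eta'>0$ contains some $A(E)$ with $\mu(E)>0$, and (\ref{e6}) gives $\omega_H(\Psi(y^*))\ge\varepsilon$. \fin

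\begin{remark}
If $X$ has the CPCP but not the RNP, the exceptional set of this function is meagre by Theorem~\ref{t1}, without being $\sigma$-porous.
\end{remark}

\section{Nowhere firmly subdifferentiable functions}

We turn to the role of reflexivity. By results of Singer and Pe\l czy\'nski (\cite{Sin}, \cite{Pel}), every nonreflexive space contains a bounded basic sequence on which some $e^*\in X^*$ is identically $1$. Such a sequence is bounded away from $0$, so its coefficient functionals extend to a bounded sequence in $X^*$. We also use Scheff\'e's lemma: if nonnegative elements of $\ell^1$ converge coordinatewise to $b\in\ell^1$ and their norms converge to $\|b\|_1$, then they converge to $b$ in $\ell^1$.

\begin{theorem}\label{t4}
Let $X$ be nonreflexive. There is a strictly convex $H\in\Gamma(X)$ with bounded domain which has, at every $x\in\dom\partial H$, both a firm subgradient and a non-firm subgradient. The latter can be chosen so that $H^*$ is not G\^ateaux differentiable at it. In particular, $H$ is essentially strongly convex and is firmly subdifferentiable at no point.
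\end{theorem}

Proof. \emph{The domain.} Label a basic sequence as above by pairs, $(x_{n,i})_{n\ge1,\,i\ge0}$, and let $(x_{n,i}^*)$ be the extended coefficient functionals. For an array $a=(a_{n,i})_{n,i\ge1}$ write $a_n$ for its $n$-th row. Put
\[
\Delta:=\{a\ge0\mid\|a_n\|_1\le2^{-n}\ \ \forall n\ge1\},\qquad\Lambda a:=\sum_{n,i\ge1}a_{n,i}(x_{n,0}+x_{n,i}).
\]
The set $\Delta$ is closed, bounded and convex in $\ell^1(\mathbb N^2)$. The operator $\Lambda:\ell^1(\mathbb N^2)\to X$ is bounded, and for $a\in\Delta$
\begin{equation}\label{e7}
\la\Lambda a,x_{n,0}^*\ra=\|a_n\|_1,\qquad\la\Lambda a,x_{n,i}^*\ra=a_{n,i}\quad(i\ge1).
\end{equation}
Suppose that $a^m\in\Delta$ and $\Lambda a^m\to x$. The basis coefficients of $\Lambda a^m$ are nonnegative and converge to those of $x$. Their sums $\la\Lambda a^m,e^*\ra$ converge to $\la x,e^*\ra$, which is the sum of the coefficients of $x$. By Scheff\'e's lemma the coefficient sequences converge in $\ell^1$, and hence so does $(a^m)$. Thus $\Lambda\Delta$ is closed and $\Lambda:\Delta\to\Lambda\Delta$ is a homeomorphism.

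\emph{The function.} Let $\mathcal H$ be the Hilbert space of sequences with inner product $[\alpha,\beta]:=\sum_{k\ge1}2^{-k}\alpha_k\beta_k$ and norm $|\cdot|$. The constant sequence $\mathbf 1$ has norm $1$. For $b\in\ell^1$ set
\[
\tau b:=\Big(\sum_{i\ge k}b_i\Big)_{k\ge1},\qquad h(b):=|\tau b|+|b|^2 .
\]
Define
\[
H(\Lambda a):=\sum_{n\ge1}\big(n\|a_n\|_1+h(a_n)\big)\quad(a\in\Delta),\qquad H:=\infty\ \text{ off }\Lambda\Delta .
\]
The series converges uniformly on $\Delta$, and $h$ is continuous and strictly convex. So $H\in\Gamma(X)$ is strictly convex with bounded domain. By Lemma~\ref{l1}(c) it is essentially strictly convex.

Call a linear form on $\ell^1$ \emph{admissible} if its coefficient sequence is a constant plus a summable sequence. The forms $b\mapsto\sum b_i$, $b\mapsto[b,\alpha]$ and $b\mapsto[\tau b,\alpha]$, with $\alpha$ bounded, are admissible. By (\ref{e7}), for each admissible $\phi$ and each $n$ there is $x^*\in X^*$ with $\la\Lambda a,x^*\ra=\phi(a_n)$ for all $a\in\Delta$.

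For $b\in\ell^1$ with $b\ge0$ and $b\ne0$, consider the admissible form $\phi_b(b'):=[\tau b',\tau b]/|\tau b|+2[b',b]$. We have
\[
d(b',b):=h(b')-h(b)-\phi_b(b'-b)=\Big(|\tau b'|-\frac{[\tau b',\tau b]}{|\tau b|}\Big)+|b'-b|^2\ge0 .
\]
Moreover,
\begin{equation}\label{e8}
b^m\ge0,\quad\|b^m\|_1\le1,\quad d(b^m,b)\to0\quad\Longrightarrow\quad\|b^m-b\|_1\to0 .
\end{equation}
Indeed, $b^m\to b$ coordinatewise. Along any subsequence on which $\|b^m\|_1-\|b\|_1$ has a limit $s$, dominated convergence gives $\tau b^m\to\tau b+s\mathbf 1$ in $\mathcal H$. By the equality case of the Cauchy--Schwarz inequality, $\tau b+s\mathbf 1$ is a multiple of $\tau b$. The terms of $\tau b$ tend to $0$, so $s=0$. Scheff\'e's lemma now gives (\ref{e8}).

\emph{A firm subgradient.} Let $x=\Lambda a\in\dom\partial H$, with $a\in\Delta$, and let $u^*\in\partial H(x)$. Replacing the row $a_n$ by $0$ lowers $H$ by at least $n\|a_n\|_1$ and moves $x$ by at most $\|\Lambda\|\,\|a_n\|_1$. Hence $a_n=0$ for $n>\|\Lambda\|\,\|u^*\|$, and the set $I:=\{n\mid a_n\ne0\}$ is finite. We can therefore choose $x^*\in X^*$ with
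\[
\la\Lambda a',x^*\ra=\sum_{n\in I}\big(n\|a_n'\|_1+\phi_{a_n}(a_n')\big)\quad\forall a'\in\Delta .
\]
For $a'\in\Delta$ we get
\begin{equation}\label{e9}
H(\Lambda a')-H(x)-\la\Lambda a'-x,x^*\ra=\sum_{n\in I}d(a_n',a_n)+\sum_{n\notin I}\big(n\|a_n'\|_1+h(a_n')\big).
\end{equation}
The right side is nonnegative. If it tends to $0$ along a sequence in $\Delta$, that sequence converges to $a$ in $\ell^1(\mathbb N^2)$, by (\ref{e8}). So $x^*$ is a firm subgradient at $x$.

\emph{A non-firm subgradient.} Fix $p\notin I$ and choose $y^*\in X^*$ with
\[
\la\Lambda a',y^*\ra=\la\Lambda a',x^*\ra+p\|a_p'\|_1+[\tau a_p',\mathbf 1]\quad\forall a'\in\Delta .
\]
When $x^*$ is replaced by $y^*$ in (\ref{e9}), only the term of index $p$ changes. It becomes
\[
|\tau a_p'|-[\tau a_p',\mathbf 1]+|a_p'|^2\ge0 .
\]
Thus $y^*\in\partial H(x)$. Let $e_i$ be the $i$-th unit vector of $\ell^1$, and let $a^i\in\Delta$ be obtained from $a$ by putting $2^{-p}e_i$ in row $p$. In $\mathcal H$ we have $\tau e_i\to\mathbf 1$ and $e_i\to0$, so $(\Lambda a^i)$ is a minimizing sequence of $H-y^*$. But $\la\Lambda a^i,x_{p,0}^*\ra=2^{-p}$, whereas $\la x,x_{p,0}^*\ra=0$. Hence $y^*$ is not firm. Testing the supremum defining $H^*$ at $x$ and at the points $\Lambda a^i$ gives
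\[
H^*(y^*+tx_{p,0}^*)\ge H^*(y^*)+\max\{0,2^{-p}t\}\quad\forall t\in\mathbb R,
\]
so $H^*$ is not G\^ateaux differentiable at $y^*$. \fin

\begin{corollary}\label{c1}
For a Banach space $X$ the following are equivalent:

\emph{(i)} $X$ is reflexive,

\emph{(ii)} each essentially strongly convex $H\in\Gamma(X)$ is essentially firmly subdifferentiable,

\emph{(iii)} each essentially strictly convex $H\in\Gamma(X)$ is firmly subdifferentiable at some point.
\end{corollary}

Proof. By Theorem~\ref{t4}, each of (ii) and (iii) implies (i). The implication (i) $\Rightarrow$ (ii) is in \cite[Prop.~7]{VZ}, and the idea used there also gives (iii). Let $X$ be reflexive and $H$ essentially strictly convex. By Theorem~\ref{t2}, $H$ has a firm subgradient $x^*$ at some $x$. Let $y^*\in\partial H(x)$ and let $(u_n)$ be a minimizing sequence of $H-y^*$. By Lemma~\ref{l1} it is bounded, and $x$ is its only weak cluster point. So $u_n\to x$ weakly and $H(u_n)\to H(x)$. Then $(u_n)$ also minimizes $H-x^*$, and hence converges in norm. \fin

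\section{Relative projections and rotund norms}

The relative projection of $x^*$ on a set $S$ with respect to a function $f$ is obtained by minimizing $f-x^*$ over $S$. In \cite[Th.~2]{VZ} these problems are shown to be well posed for all $x^*$ under hypotheses which include reflexivity of $X$ and essential firm subdifferentiability of $f$. For generic $x^*$, the CPCP and strict convexity suffice.

\begin{corollary}\label{c2}
Let $X$ have the CPCP, let $f\in\Gamma(X)$ be strictly convex and cofinite, and let $S$ be a closed convex set meeting $\dom f$. Then $f-x^*$ attains a strong minimum over $S$ for all $x^*$ in a dense $G_\delta$ subset of $X^*$.
\end{corollary}

Proof. Apply Theorem~\ref{t1} to the strictly convex cofinite function $f+\iota_S$. \fin

\begin{corollary}\label{c3}
Let $X\ne\{0\}$ be a Banach space.

\emph{(a)} If $X$ has the CPCP and its norm is rotund, then the functionals strongly exposing $B_X$ form a dense $G_\delta$ subset of $X^*$, and $B_X$ is the closed convex hull of its strongly exposed points.

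\emph{(b)} If $X$ is separable and fails the CPCP, then it has an equivalent rotund norm whose unit ball has no strongly exposed point and whose norm attaining functionals form a meagre set.
\end{corollary}

Proof. Let $N$ be an equivalent norm with dual norm $N_*$, and put $H:=\frac12N^2$. Then
\[
H(u)-\la u,x^*\ra+H^*(x^*)=\tfrac12\big(N(u)-N_*(x^*)\big)^2+\big(N(u)N_*(x^*)-\la u,x^*\ra\big).
\]
Hence a functional $x^*\ne0$ attains its norm iff $x^*\in\dom MH$, and it strongly exposes the unit ball of $N$ iff $\omega_H(x^*)=0$. Moreover, $N$ is rotund iff $H$ is strictly convex. Part (a) now follows from Theorem~\ref{t1} and the separation theorem.

For (b), take $C$ and $\varepsilon$ from Lemma~\ref{l4}, and let $N_0$ be the equivalent norm with unit ball $B_0:=\overline{B_X+C-C}$. A nonempty relatively weakly open subset of $B_0$ contains a translate of a nonempty relatively weakly open subset of $C$, so its diameter is at least $\varepsilon$. Define $q$ by (\ref{e4}), with $(z_k^*)$ separating the points of $X$. Then $N:=(N_0^2+q)^{1/2}$ is an equivalent rotund norm.

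Let $x^*\ne0$ and $0<\eta<H^*(x^*)$, and choose $u$ with $H(u)-\la u,x^*\ra+H^*(x^*)<\eta$. Then $\la u,x^*\ra>H^*(x^*)-\eta$. The set
\[
\{v\in N_0(u)B_0\mid\tfrac12N_0(u)^2+\tfrac12q(v)-\la v,x^*\ra+H^*(x^*)<\eta\}
\]
contains $u$, is relatively weakly open in $N_0(u)B_0$, and lies in $L_H(x^*,\eta)$. So $\diam L_H(x^*,\eta)\ge\varepsilon N_0(u)$. Letting $\eta\to0$ we obtain
\[
\omega_H(x^*)\ge\varepsilon\,H^*(x^*)/(N_0)_*(x^*).
\]
The right side is positive, so no functional strongly exposes the unit ball of $N$. It is also continuous on $X^*\setminus\{0\}$. Applying Lemma~\ref{l5} to the open sets where it exceeds $1/n$, we see that $\dom MH$ is meagre. \fin

\end{document}
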